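\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Mb}{\mathbf M}
\newcommand{\ud}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\title{A Short Proof of Dimension-Free KL Convergence\\ for Underdamped Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ZDLG} proved that underdamped Langevin Monte Carlo (ULMC) and its randomized midpoint variant (RMD) converge in KL divergence at rates governed by $\tr(\Hb)$ instead of the dimension, where $\Hb$ bounds the Hessian of the potential. Their proof is built on the KL local error framework of \citet{ACZ}. We give a direct proof in which one differential inequality, for an explicit quadratic form, handles both schemes and both strongly convex and general convex potentials. The only outside estimates used are Girsanov's entropy bound and Talagrand's inequality for the standard Gaussian. The argument also improves the rates. For ULMC, the dependence on the condition number drops from $\kappa^{3/2}$ to $\kappa$. For general convex potentials, the cost of reaching KL error $\epsilon^2$ drops from $\epsilon^{-4}$ to $\epsilon^{-3}$ for ULMC and from $\epsilon^{-3}$ to $\epsilon^{-8/3}$ for RMD, up to logarithms.
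\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Iterations sufficient for KL error $\epsilon^2$, for small $\epsilon$ and up to logarithms. Here $\alpha\Ib\preceq\nabla^2V\preceq\Hb\preceq\beta\Ib$, $\kappa=\beta/\alpha$, $\tau=\tr(\Hb)/\beta\le d$, and $w=\sqrt\beta\,W$, where $W$ is the initial Wasserstein distance to the target.}
\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
Scheme & Strongly convex & General convex & Dim.-free? & Reference\\
\midrule
ULMC & $\kappa^{3/2}d^{1/2}/\epsilon$ & $d^{1/2}w^3/\epsilon^4$ & no & \citet{ACZ}\\
ULMC & $\kappa^{3/2}\tau^{1/2}/\epsilon$ & $(\tau^{1/2}w^3+w^4)/\epsilon^4$ & yes & \citet{ZDLG}\\
ULMC & $\kappa\tau^{1/2}/\epsilon$ & $\tau^{1/2}w^2/\epsilon^3$ & yes & Section~\ref{sec:ulmc}\\
\midrule
RMD & $\kappa d^{1/3}/\epsilon^{2/3}$ & $d^{1/4}w^{5/2}/\epsilon^3$ & no & \citet{ACZ}\\
RMD & $\kappa\tau^{1/3}/\epsilon^{2/3}$ & $\tau^{1/4}w^{5/2}/\epsilon^3$ & yes & \citet{ZDLG}\\
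RMD & $\kappa\tau^{1/3}/\epsilon^{2/3}$ & $\tau^{1/3}w^2/\epsilon^{8/3}$ & yes & Section~\ref{sec:rmd}\\
\bottomrule
\end{tabular}
\end{table}

Many computations in statistics and machine learning require samples from a density proportional to $e^{-V}$ on $\RR^d$, given access to $\nabla V$. A standard method is to discretize the underdamped Langevin diffusion (ULD) with friction $\gamma>0$,
\begin{equation}\label{eq:uld}
\mathrm dX_t=P_t\ud t,\qquad \mathrm dP_t=-\big(\gamma P_t+\nabla V(X_t)\big)\ud t+\sqrt{2\gamma}\ud B_t ,
\end{equation}
which preserves $\pi(x,p)\propto\exp(-V(x)-\|p\|^2/2)$.

Most guarantees for such methods grow with $d$. \citet{ZDLG} showed that in KL divergence, for both ULMC and RMD, $d$ can be replaced by $\tr(\Hb)/\beta$ whenever $0\preceq\nabla^2V\preceq\Hb\preceq\beta\Ib$. Theirs is the only proof of this result that we know, and it has many parts. From \citet{ACZ} it imports a KL local error theorem, a Harnack inequality in R\'enyi divergence, and a lemma that transfers local errors to an auxiliary chain. It then adds weak and strong error estimates, their Lipschitz constants, a cross-regularity estimate, and exponential moments of $\|\nabla V\|^2$.

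This paper proves the result without any of these. Our contributions are as follows.
\begin{itemize}
\item We prove one KL bound (Theorem~\ref{thm:main}) for both schemes and all $\alpha\ge0$. Its complete proof is in Section~\ref{sec:proof}. We steer a stationary copy of ULD onto the output of the algorithm, with a feedback chosen so that its cost is bounded by differentiating one quadratic form. All discretization errors are bounded pathwise by the $\Hb$-length of the trajectory, so the only moment we need is $\EE\|P_t\|_{\Hb}^2$.
\item The four complexity theorems of \citet{ZDLG} follow by substituting parameters, and three of the rates improve (Table~\ref{tab}). In particular, we answer their question whether the rate $\epsilon^{-3}$ can be beaten for general convex potentials. Their two RMD theorems each rely on a restriction that appears in the proof but not in the printed statement. Remarks~\ref{rem:cap} and~\ref{rem:extra} make these explicit.
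\end{itemize}

\noindent\textbf{Notations.} For a positive semi-definite matrix $\Ab$, let $\|x\|_{\Ab}^2=x^\top\Ab x$. The symbols $\lesssim$, $\simeq$ and $\Theta$ hide universal constants, and a tilde also hides logarithmic factors. A parameter prescribed as $\Theta(\cdot)$ or $\tilde\Theta(\cdot)$ is taken with suitable hidden factors. We write $\wedge$ and $\vee$ for minimum and maximum, and a dot for a time derivative.

\section{Related Work}

\noindent\textbf{Analysis of Underdamped Langevin.} \citet{CCBJ} and \citet{DRD} bounded the Wasserstein error of ULMC by synchronous coupling in a twisted norm. The form $E$ in Section~\ref{sec:proof} comes from this line of work. \citet{SL} introduced the randomized midpoint method and split its error into a small bias and a centered fluctuation, as we do. \citet{MZ} analyzed midpoint schemes with an anticipative Girsanov theorem, whereas the adapted theorem is enough here. \citet{CCLZ} proved faster Wasserstein rates for deterministic midpoint schemes and lower bounds for randomized ones. Appendix~\ref{app:example} uses the mechanism behind their lower bounds.

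\smallskip\noindent\textbf{Dimension-free Sample Complexity.} Rates in terms of $\tr(\Hb)$ were obtained by \citet{FMZ} for overdamped dynamics and by \citet{LFZ} for underdamped dynamics in Wasserstein distance. We take from \citet{ZDLG} the idea of measuring the momentum in the $\Hb$-norm and bounding it through the KL divergence. Our use of convexity to keep $\kappa$ out of the bias has an overdamped precedent in \citet{DMM}.

\smallskip\noindent\textbf{Shifted Composition and Couplings.} Forcing two diffusions to meet and paying for the added drift by Girsanov's theorem is an idea of \citet{ATW}. See \citet{GW} for degenerate diffusions and \citet{BCS} for total variation couplings of splitting schemes. The argument closest to ours is that of \citet[Section~3]{ACZ}, who steer one exact ULD onto another by a linear feedback on the momentum, with a gain that blows up at the final time. We borrow this strategy and the shape of the gain, as well as their device of absorbing moments into the entropy being estimated. To treat algorithms, they develop a separate discrete theory in which shifts alternate with diffusion steps. We instead steer the diffusion directly onto an interpolation of the algorithm.

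\section{Preliminaries}

\subsection{Underdamped Langevin Monte Carlo}

Fix a step size $h$ and a number of steps $N$. Put $t_n=nh$, $T=Nh$ and $a(t)=(1-e^{-\gamma t})/\gamma$. If $\nabla V(X_s)$ in \eqref{eq:uld} is replaced by a given force $F_s$, the solution started from $(X_{t_n},P_{t_n})$ is
\begin{align*}
\mathsf X_t[F]&=X_{t_n}+a(t-t_n)P_{t_n}+\int_{t_n}^t a(t-s)\big(\sqrt{2\gamma}\ud B_s-F_s\ud s\big),\\
\mathsf P_t[F]&=e^{-\gamma(t-t_n)}P_{t_n}+\int_{t_n}^t e^{-\gamma(t-s)}\big(\sqrt{2\gamma}\ud B_s-F_s\ud s\big).
\end{align*}

\noindent\textbf{Standard ULMC.} A ULMC step evaluates both formulas at $t_{n+1}$ with the constant force $\nabla V(X_{t_n})$.

\smallskip\noindent\textbf{Randomized Midpoint Discretization.} An RMD step forms the predictor $\hat X_t=\mathsf X_t[\nabla V(X_{t_n})]$. It draws a pair $(u_n,v_n)\in[0,1]^2$, independent of all other randomness, whose marginal densities are proportional to $a((1-u)h)$ and $e^{-\gamma(1-v)h}$. It then sets
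\[
X_{t_{n+1}}=\mathsf X_{t_{n+1}}\big[\nabla V(\hat X_{t_n+u_nh})\big],\qquad
P_{t_{n+1}}=\mathsf P_{t_{n+1}}\big[\nabla V(\hat X_{t_n+v_nh})\big].
\]

As in \citet{ZDLG}, the \emph{ULMC algorithm} takes $N$ ULMC steps, and the \emph{RMD algorithm} takes $N-1$ RMD steps followed by one ULMC step. We denote the initial law by $\mu$ and the law of $(X_T,P_T)$ by $\mu_N$.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The potential $V$ is twice differentiable, $e^{-V}$ is integrable, and $\alpha\Ib\preceq\nabla^2V\preceq\Hb\preceq\beta\Ib$ for some $\alpha\ge0$ and a fixed matrix $\Hb$.
\end{assumption}

Averaging the Hessian over the segment from $y$ to $x$ gives a symmetric matrix $\Ab$ with
\begin{equation}\label{eq:A}
\nabla V(x)-\nabla V(y)=\Ab(x-y),\qquad \alpha\Ib\preceq\Ab\preceq\Hb .
\end{equation}
Since $\Ab^2\preceq\beta\Ab\preceq\beta\Hb$, it follows that
\begin{equation}\label{eq:lip}
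\|\nabla V(x)-\nabla V(y)\|\le\sqrt\beta\,\|x-y\|_{\Hb}.
\end{equation}

Let $W$ be the 2-Wasserstein distance between $\mu$ and $\pi$ for the norm $(\|x\|^2+\gamma^{-2}\|p\|^2)^{1/2}$. \citet{ZDLG} use $\gamma+1/T$ in place of $\gamma$, which changes $W$ by at most a factor of two when $\gamma T\ge1$. We assume $W<\infty$. The log-concave measure $\pi$ has finite second moments, and hence so does $\mu$.

\subsection{A KL bound for both schemes}

\begin{theorem}\label{thm:main}
There is a universal constant $c>0$ with the following property. Let Assumption~\ref{ass} hold, and let $\gamma^2\ge4\beta$ and $\gamma T\ge1$. Set
\[
k=2,\ \ L=\log(1+\gamma T)\quad\text{for ULMC},\qquad\quad k=3,\ \ L=\log(1+N)\quad\text{for RMD}.
\]
If $(\gamma h)^kL\le c$, then
\[
\KL(\mu_N\|\pi)\lesssim \frac{\gamma W^2}{T}\,e^{-\alpha T/(4\gamma)}+(\gamma h)^kL\,\frac{\tr(\Hb)}{\gamma^2}.
\]
\end{theorem}

The proof uses the chain rule, data processing and weak lower semicontinuity for KL divergence, together with two classical inequalities.

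\smallskip\noindent\textbf{Girsanov's entropy bound} \citep[Proposition~1]{Lehec}. If $B$ is a Brownian motion and $b$ is progressively measurable with $\int_0^t\|b_s\|^2\ud s<\infty$ almost surely, then the law of $B+\int_0^{\cdot}b_s\ud s$ on $[0,t]$ has KL divergence at most $\frac12\EE\int_0^t\|b_s\|^2\ud s$ from Wiener measure $\mathbb W$.

\smallskip\noindent\textbf{Talagrand's inequality} \citep{Tal}. Any random vector $Q$ in $\RR^d$ can be coupled with $Z\sim\mathcal N(0,\Ib)$ so that $\EE\|Q-Z\|^2\le2\KL(\Law(Q)\|\mathcal N(0,\Ib))$.

\section{Dimension-free Analysis of ULMC}\label{sec:ulmc}

In this section and the next, Assumption~\ref{ass} holds, $\gamma=\sqrt{32\beta}$, and
\[
\kappa=\beta/\alpha,\qquad \tau=\tr(\Hb)/\beta,\qquad w=\sqrt\beta\,W .
\]
Each statement is a substitution into Theorem~\ref{thm:main}, carried out in Appendix~\ref{app:param}.

\medskip\noindent\textbf{Strongly Convex.}
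\begin{theorem}\label{thm:usc}
Let $\alpha>0$ and $0<\epsilon\le\sqrt\tau$. The ULMC algorithm satisfies $\KL(\mu_N\|\pi)\le\epsilon^2$ for each of the following choices:
\begin{enumerate}
\item[(i)] $h=\tilde\Theta\big(\epsilon/\sqrt{\tr(\Hb)}\big)$ and $N=\tilde\Theta(\kappa\sqrt\tau/\epsilon)$;
\item[(ii)] $h=\tilde\Theta\big(\epsilon/\sqrt{\kappa\tr(\Hb)}\big)$ and $N=\tilde\Theta(\kappa^{3/2}\sqrt\tau/\epsilon)$.
\end{enumerate}
\end{theorem}
Part (ii) is Theorem~4.3 of \citet{ZDLG}, where it is stated for $\epsilon\le\sqrt{\tau/\kappa}$. Part (i) saves a factor $\sqrt\kappa$.

\medskip\noindent\textbf{General Convex.}
\begin{theorem}\label{thm:ugc}
Let $\alpha=0$ and $0<\epsilon\le w$. The ULMC algorithm satisfies $\KL(\mu_N\|\pi)\le\epsilon^2$ for each of the following choices:
\begin{enumerate}
\item[(i)] $h=\tilde\Theta\big(\beta^{-1/2}(1\wedge\epsilon/\sqrt\tau)\big)$ and $N=\tilde\Theta\big(w^2\epsilon^{-2}(1\vee\sqrt\tau/\epsilon)\big)$;
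\item[(ii)] $h=\Theta\big(\beta^{-1/2}\epsilon^2/(\sqrt\tau\,w\vee w^2)\big)$ and $N=\Theta\big((\sqrt\tau\,w^3\vee w^4)/\epsilon^4\big)$.
\end{enumerate}
\end{theorem}
Part (ii) is Theorem~4.4 of \citet{ZDLG}. Part (i) lowers the exponent of $1/\epsilon$ from $4$ to $3$.

\section{Dimension-free Analysis of RMD}\label{sec:rmd}

\noindent\textbf{Strongly Convex.}
\begin{theorem}\label{thm:rsc}
Let $\alpha>0$ and $\epsilon>0$. The RMD algorithm satisfies $\KL(\mu_N\|\pi)\le\epsilon^2$ with
\[
h=\tilde\Theta\big(\beta^{-1/2}(1\wedge\epsilon^2/\tau)^{1/3}\big),\qquad N=\tilde\Theta\big(\kappa\,(1\vee\tau/\epsilon^2)^{1/3}\big).
\]
\end{theorem}

\begin{remark}\label{rem:cap}
For $\epsilon\le\sqrt\tau$ these are the parameters of Theorem~5.2 of \citet{ZDLG}. This covers every $\epsilon$ for which their step size obeys $h\lesssim1/\gamma$, a standing hypothesis of their analysis. Their proof in fact uses $h\le\beta^{-1/2}\kappa^{-1/3}$, which we do not need. Their printed range $\epsilon\le\sqrt\tau\,\beta^{-1}\kappa^{-3/4}$ is not invariant under rescaling of $x$. For small $\beta$ it extends past $\sqrt\tau$, where their formula can give $N<1$. There Theorem~\ref{thm:rsc} caps the step size and uses $\tilde\Theta(\kappa)$ steps.
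\end{remark}

\noindent\textbf{General Convex.}
\begin{theorem}\label{thm:rgc}
Let $\alpha=0$ and $0<\epsilon\le w$. The RMD algorithm satisfies $\KL(\mu_N\|\pi)\le\epsilon^2$ for each of the following choices:
\begin{enumerate}
\item[(i)] $h=\tilde\Theta\big(\beta^{-1/2}(1\wedge\epsilon^2/\tau)^{1/3}\big)$ and $N=\tilde\Theta\big(w^2\epsilon^{-2}(1\vee\tau/\epsilon^2)^{1/3}\big)$;
\item[(ii)] $h=\tilde\Theta\big(\beta^{-1/2}\tau^{-1/4}w^{-1/2}\epsilon\big)$ and $N=\tilde\Theta(\tau^{1/4}w^{5/2}/\epsilon^3)$, provided that $\epsilon\le\tau^{3/4}w^{-1/2}$ and $\epsilon\lesssim w^{3/2}\tau^{-1/4}$.
\end{enumerate}
\end{theorem}
Part (i) gives the rate $\epsilon^{-8/3}$, and part (ii) is Theorem~5.4 of \citet{ZDLG}.

\begin{remark}\label{rem:extra}
The last condition in (ii) is absent from their printed statement. Their proof assumes $\log N\le\beta Nh^2$, which implies it, because $\beta Nh^2\simeq w^{3/2}\tau^{-1/4}/\epsilon$ for the parameters used there. The condition is automatic when $w^2\ge\tau$. It cannot be dropped: Appendix~\ref{app:example} shows that the statement is false without it.
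\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The change of variables $(t,x,p)\mapsto(\gamma t,\gamma x,p)$ preserves both algorithms and the KL divergence. It makes the friction $1$, multiplies $h,T,W$ by $\gamma$, and divides $\alpha,\beta,\Hb$ by $\gamma^2$. Also $L\ge\log2$, so taking $c\le\log2$ forces $\gamma h\le1$. We may therefore assume
\[
\gamma=1,\qquad \beta\le\tfrac14,\qquad h\le1\le T .
\]

\subsection{Interpolating the algorithm}

On an RMD step, $\hat X_t$ is the predictor. On a ULMC step, put $\hat X_t=X_{t_n}$. In both cases, for $t_n\le t<t_{n+1}$ define
\[
(X_t,P_t)=(\mathsf X_t[F],\mathsf P_t[F])\quad\text{with}\quad F_s=\nabla V(\hat X_s),\qquad\text{and}\qquad \delta_t=\hat X_t-X_t .
\]
Thus, between grid points,
\begin{equation}\label{eq:interp}
\mathrm dX_t=P_t\ud t,\qquad \mathrm dP_t=-\big(P_t+\nabla V(X_t+\delta_t)\big)\ud t+\sqrt2\ud B_t .
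\end{equation}
On a ULMC step this path arrives continuously at the next iterate. On an RMD step it reaches the next iterate by a jump $J_n=(J_n^x,J_n^p)$ at time $t_{n+1}$, where
\begin{align*}
J_n^x&=\int_{t_n}^{t_{n+1}}a(t_{n+1}-s)\big[\nabla V(\hat X_s)-\nabla V(\hat X_{t_n+u_nh})\big]\ud s,\\
J_n^p&=\int_{t_n}^{t_{n+1}}e^{-(t_{n+1}-s)}\big[\nabla V(\hat X_s)-\nabla V(\hat X_{t_n+v_nh})\big]\ud s .
\end{align*}
By the choice of the two densities, \emph{$J_n$ has mean zero over $(u_n,v_n)$ when all other randomness is fixed.} The pair $(X_t,P_t)$ depends on $B$ only up to time $t$. Its second moments are bounded on $[0,T]$, since $\nabla V$ is Lipschitz and there are finitely many steps.

\begin{lemma}[Pathwise errors]\label{lem:local}
Let $\ell_n=\int_{t_n}^{t_{n+1}}\|P_t\|_{\Hb}\ud t$. On a ULMC step, $\|\delta_t\|_{\Hb}\le\ell_n$. On an RMD step,
\[
\|\delta_t\|_{\Hb}\le h^2\ell_n,\qquad \|J_n^x\|\le h^2\ell_n,\qquad \|J_n^p\|\le2h\ell_n .
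\]
\end{lemma}

\begin{proof}
Within the step, $\|X_t-X_{t_n}\|_{\Hb}\le\ell_n$, which is the claim for ULMC. For RMD, let $m$ be the supremum of $\|\nabla V(\hat X_s)-\nabla V(X_{t_n})\|$ over the step. We have
\[
\delta_t=\int_{t_n}^ta(t-s)\big[\nabla V(\hat X_s)-\nabla V(X_{t_n})\big]\ud s .
\]
Since $0\le a(s)\le s$, we get $\|\delta_t\|_{\Hb}\le h^2m$, $\|J_n^x\|\le h^2m$ and $\|J_n^p\|\le2hm$. Finally, \eqref{eq:lip} gives $m\le\frac12(\ell_n+h^2m)$, so $m\le\ell_n$.
\end{proof}

\subsection{Steering the diffusion onto the algorithm}

Let $\omega=\alpha/2\le1/8$, and for $t<T$ set
\[
\rho_t=\int_0^{T-t}e^{\omega s}\ud s,\qquad \lambda_t=1/\rho_t .
\]
Then $\rho_t\ge T-t$, $\dot\rho=-(1+\omega\rho)$ and $\dot\lambda=\lambda^2+\omega\lambda$. By Jensen's inequality, $\lambda_0\le e^{-\alpha T/4}/T\le1$.

Couple $(Y_0,Q_0)\sim\pi$ optimally with $(X_0,P_0)$, independently of $B$ and the midpoints. On $[0,T)$, solve
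\begin{equation}\label{eq:Y}
\mathrm dY_t=Q_t\ud t,\qquad \mathrm dQ_t=-\big(Q_t+\nabla V(Y_t)\big)\ud t+U_t\ud t+\sqrt2\ud B_t ,
\end{equation}
with the feedback
\[
U=4\lambda R+2\lambda(1+\omega-\lambda)D,\qquad\text{where}\quad D=X-Y,\quad R=P-Q+2\lambda D .
\]
The drift is Lipschitz in $(Y,Q)$, uniformly on compact subintervals of $[0,T)$. So there is a unique continuous solution, and it is square integrable. Subtracting \eqref{eq:Y} from \eqref{eq:interp} cancels the noise. Between grid points,
\begin{equation}\label{eq:DR}
\dot D=R-2\lambda D,\qquad \dot R=-R-\Ab(D+\delta)-2\lambda R ,
\end{equation}
where $\Ab=\Ab_t$ is the matrix in \eqref{eq:A} for the points $X_t+\delta_t$ and $Y_t$. This explains the choice of $U$: the system \eqref{eq:DR} is that of a synchronous coupling, with the same extra damping $2\lambda$ on both coordinates. Define
\[
E=\|D+R\|^2+\|R\|^2,\qquad \Phi=\lambda E+\lambda^3\|D\|^2,\qquad \Gamma=\lambda^2E+\lambda^4\|D\|^2+\lambda\|R\|^2 .
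\]
From $\|D\|^2\le2E$, $P-Q=R-2\lambda D$ and $2\lambda^3\le\lambda^2+\lambda^4$, we get
\begin{equation}\label{eq:compare}
\|U\|^2+\lambda\|P-Q\|^2\lesssim\Gamma,\qquad \|X-Y\|^2+\|P-Q\|^2\lesssim\rho\,\Phi .
\end{equation}

\begin{lemma}[Dissipation]\label{lem:diss}
Between grid points, $\displaystyle\dot\Phi+\frac12\Gamma\le\frac{\|\delta\|_{\Hb}^2}{1+\rho}$.
\end{lemma}

\begin{proof}
Put $S=D+2R$. By \eqref{eq:DR},
\[
\dot E=-4\lambda E-2\|R\|^2-2\langle S,\Ab D\rangle-2\langle S,\Ab\delta\rangle .
\]
Since $\alpha\Ib\preceq\Ab\preceq\Hb\preceq\frac14\Ib$, polarization and Young's inequality give
\begin{align*}
-2\langle S,\Ab D\rangle&=4\|R\|_{\Ab}^2-\|S\|_{\Ab}^2-\|D\|_{\Ab}^2\le\|R\|^2-\|S\|_{\Ab}^2-\alpha\|D\|^2,\\
-2\langle S,\Ab\delta\rangle&\le(1+\lambda)\|S\|_{\Ab}^2+\|\delta\|_{\Hb}^2/(1+\lambda).
\end{align*}
Moreover $\|S\|_{\Ab}^2\le\frac14\|S\|^2\le\frac12E$, and $\omega E\le\omega(2\|D\|^2+3\|R\|^2)\le\alpha\|D\|^2+\frac12\|R\|^2$. Hence
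\[
\dot E\le-\big(\tfrac72\lambda+\omega\big)E-\tfrac12\|R\|^2+\|\delta\|_{\Hb}^2/(1+\lambda).
\]
Using $\dot\lambda=\lambda^2+\omega\lambda$, we obtain
\begin{align*}
\frac{\mathrm d}{\mathrm dt}(\lambda E)&\le-\tfrac52\lambda^2E-\tfrac12\lambda\|R\|^2+\frac{\|\delta\|_{\Hb}^2}{1+\rho},\\
\frac{\mathrm d}{\mathrm dt}\big(\lambda^3\|D\|^2\big)&=-\lambda^4\|D\|^2+\lambda^3\langle D,3\omega D+2R\rangle\le-\tfrac12\lambda^4\|D\|^2+2\lambda^2E ,
\end{align*}
where the last inequality holds because $3\omega D+2R=3\omega(D+R)+(2-3\omega)R$ has norm at most $2\sqrt E$. Adding the two lines proves the lemma.
\end{proof}

The error $\delta$ enters through the same matrix $\Ab$ that supplies the term $-\|S\|_{\Ab}^2$. It is therefore absorbed without strong convexity, and this is the source of the improved rates.

\subsection{Completing the proof}

Let $K=\EE\int_0^T\Gamma_t\ud t$. We integrate Lemma~\ref{lem:diss}, show that $K$ controls the KL divergence, and then solve for $K$.

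\medskip\noindent\textbf{Summing the errors.} We can write $\Phi_t=q_t(X_t-Y_t,P_t-Q_t)$ for a deterministic quadratic form
\[
0\le q_t(x,p)\lesssim(\lambda_t+\lambda_t^3)\|x\|^2+\lambda_t\|p\|^2 .
\]
In particular $\EE\Phi_0\lesssim\lambda_0W^2$. At the end of an RMD step, $\Phi$ changes by $q_{t_{n+1}}(J_n)$ plus a term bilinear in $J_n$ and the state just before the jump. That state does not depend on $(u_n,v_n)$, so the bilinear term has mean zero. Lemma~\ref{lem:diss} therefore gives, for every $t<T$,
\begin{equation}\label{eq:integrated}
\EE\Phi_t+\frac12\EE\int_0^t\Gamma_s\ud s\le\EE\Phi_0+\sum_{n=0}^{N-1}\EE\,\mathcal E_n,\qquad
\mathcal E_n=\int_{t_n}^{t_{n+1}}\frac{\|\delta_s\|_{\Hb}^2}{1+\rho_s}\ud s+q_{t_{n+1}}(J_n),
\end{equation}
with the jump term omitted on ULMC steps.

Consider the increasing weight $g_t=1/(\rho_t+h^{k-2})$ on $[0,T]$, with $\rho_T=0$. It satisfies
\[
\frac1{1+\rho}\le g\le\lambda,\qquad \int_0^Tg_t\ud t\le\log\big(1+T/h^{k-2}\big)=L .
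\]
Lemma~\ref{lem:local} yields $\mathcal E_n\lesssim h^{k-1}g_{t_{n+1}}\ell_n^2$ on every step:
\begin{itemize}
\item If $k=2$, then $\mathcal E_n\le hg_{t_{n+1}}\ell_n^2$.
\item If $k=3$ and $n<N-1$, the integral in $\mathcal E_n$ is at most $h^5g_{t_{n+1}}\ell_n^2$. At time $t_{n+1}$ we have $\rho\ge h$, so $\lambda\le1/h$ and $\lambda\le2g$. Hence $q_{t_{n+1}}(J_n)\lesssim h^2g_{t_{n+1}}\ell_n^2$.
\item If $k=3$ and $n=N-1$, then $\mathcal E_n\le h\ell_n^2=h^2g_T\ell_n^2$.
\end{itemize}
By Cauchy--Schwarz, $\ell_n^2\le h\int_{t_n}^{t_{n+1}}\|P_t\|_{\Hb}^2\ud t$. Also $\dot g/g=(1+\omega\rho)/(\rho+h^{k-2})\le1/h$, so $g$ varies by at most a factor $e$ within a step. Thus \eqref{eq:integrated} gives
\begin{equation}\label{eq:K}
\sup_{t<T}\EE\Phi_t+K\lesssim\lambda_0W^2+h^k\int_0^Tg_t\,\EE\|P_t\|_{\Hb}^2\ud t<\infty .
\end{equation}

\noindent\textbf{Bounding the entropy.} Fix $t<T$. Equation \eqref{eq:Y} is ULD driven by $\tilde B=B+2^{-1/2}\int_0^\cdot U_s\ud s$. Conditionally on the two initial points and all midpoints, $B$ is a Brownian motion and $U$ is adapted to it. Girsanov's entropy bound, the chain rule and data processing give, for paths on $[0,t]$,
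\[
\KL\big(\Law(Y_0,Q_0,\tilde B)\,\|\,\pi\otimes\mathbb W\big)\le\frac14\EE\int_0^t\|U_s\|^2\ud s\lesssim K ,
\]
where the last inequality is \eqref{eq:compare}. The time-$t$ solution map of ULD sends $(Y_0,Q_0,\tilde B)$ to $(Y_t,Q_t)$, and it sends $\pi\otimes\mathbb W$ to $\pi$. Hence
\begin{equation}\label{eq:ent}
\KL\big(\Law(Y_t,Q_t)\,\|\,\pi\big)\lesssim K\qquad\text{for all }t<T .
\end{equation}
As $t\uparrow T$, \eqref{eq:compare} and \eqref{eq:K} show that $(X_t-Y_t,P_t-Q_t)\to0$ in $L^2$. The last step has no jump, so $(X_t,P_t)\to(X_T,P_T)$. Thus $\Law(Y_t,Q_t)\to\mu_N$ weakly, and lower semicontinuity gives $\KL(\mu_N\|\pi)\lesssim K$.

\medskip\noindent\textbf{Solving for $K$.} The momentum marginal of $\pi$ is $\mathcal N(0,\Ib)$. By \eqref{eq:ent} and Talagrand's inequality,
\[
\EE\|Q_t\|_{\Hb}^2\le2\EE\|Z\|_{\Hb}^2+2\EE\|Q_t-Z\|^2\lesssim\tr(\Hb)+K .
\]
Since $g\le\lambda$, \eqref{eq:compare} gives $g\|P\|_{\Hb}^2\lesssim g\|Q\|_{\Hb}^2+\Gamma$. Substituting into \eqref{eq:K} and using $L\ge\log 2$, we get
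\[
K\lesssim\lambda_0W^2+h^kL\big(\tr(\Hb)+K\big).
\]
We know that $K<\infty$ and $h^kL\le c$. For small $c$, the last term can therefore be absorbed into the left side, and
\[
\KL(\mu_N\|\pi)\lesssim K\lesssim\frac{W^2}{T}e^{-\alpha T/4}+h^kL\tr(\Hb).
\]
This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}

The dimension-free KL guarantees for ULMC and RMD follow from a pathwise error bound and one differential inequality. In the resulting estimate, the discretization error depends only logarithmically on the time horizon and has no factor of $\kappa$. The proof uses convexity and high friction, so it does not replace the framework of \citet{ACZ} in the nonconvex and low-friction regimes. Like that framework, it ends RMD with a ULMC step, which here ensures that there is no jump at time $T$.

\begin{thebibliography}{99}

\bibitem[Altschuler et~al.(2025)]{ACZ}
J.~M. Altschuler, S.~Chewi, and M.~S. Zhang. Shifted composition IV: Toward ballistic acceleration for log-concave sampling. arXiv:2506.23062, 2025.

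\bibitem[Arnaudon et~al.(2006)]{ATW}
M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem[Bou-Rabee et~al.(2026)]{BCS}
N.~Bou-Rabee, S.~Cox, and R.~Schieven. On couplings for kinetic Langevin diffusions. arXiv:2605.31088, 2026.

\bibitem[Chen et~al.(2026)]{CCLZ}
F.~Chen, S.~Chewi, J.~Lu, and M.~S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

\bibitem[Cheng et~al.(2018)]{CCBJ}
X.~Cheng, N.~S. Chatterji, P.~L. Bartlett, and M.~I. Jordan. Underdamped Langevin MCMC: A non-asymptotic analysis. In \emph{COLT}, 2018.

\bibitem[Dalalyan and Riou-Durand(2020)]{DRD}
A.~S. Dalalyan and L.~Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. \emph{Bernoulli}, 26(3), 2020.

\bibitem[Durmus et~al.(2019)]{DMM}
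A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem[Freund et~al.(2022)]{FMZ}
Y.~Freund, Y.-A. Ma, and T.~Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Guillin and Wang(2012)]{GW}
A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut formula, gradient estimate and Harnack inequality. \emph{J. Differential Equations}, 253:20--40, 2012.

\bibitem[Lehec(2013)]{Lehec}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49(3):885--899, 2013.

\bibitem[Liu et~al.(2023)]{LFZ}
Y.~Liu, C.~Fang, and T.~Zhang. Double randomized underdamped Langevin with dimension-independent convergence guarantee. In \emph{NeurIPS}, 2023.

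\bibitem[Shen and Lee(2019)]{SL}
R.~Shen and Y.~T. Lee. The randomized midpoint method for log-concave sampling. In \emph{NeurIPS}, 2019.

\bibitem[Talagrand(1996)]{Tal}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6(3):587--600, 1996.

\bibitem[Zhang(2025)]{MZ}
M.~S. Zhang. Analysis of Langevin midpoint methods using an anticipative Girsanov theorem. arXiv:2507.12791, 2025.

\bibitem[Zhang et~al.(2026)]{ZDLG}
S.~Zhang, Q.~Di, X.~Li, and Q.~Gu. Dimension-independent convergence of underdamped Langevin Monte Carlo in KL divergence. arXiv:2603.02429, 2026.

\end{thebibliography}

\appendix

\section{Proof of Theorems in Sections~\ref{sec:ulmc} and~\ref{sec:rmd}}\label{app:param}

Write $\bar T=\gamma T$. For $\gamma=\sqrt{32\beta}$, and with $\kappa=\infty$ when $\alpha=0$, Theorem~\ref{thm:main} reads
\[
\KL(\mu_N\|\pi)\lesssim\frac{w^2}{\bar T}\,e^{-\bar T/(128\kappa)}+(\bar T/N)^kL\,\tau .
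\]
Take $\bar T=C_0\kappa\log(2+w^2/\epsilon^2)$ if $\alpha>0$, and $\bar T=C_0w^2/\epsilon^2$ if $\alpha=0$ and $\epsilon\le w$. For a large universal $C_0$ we have $\bar T\ge1$, and the first term contributes at most $\epsilon^2/2$. Hence the step size $h=\bar T/(\gamma N)$ achieves $\KL(\mu_N\|\pi)\le\epsilon^2$ whenever
\begin{equation}\label{eq:suff}
(M/N)^kL\le c_0,\qquad\text{where}\quad M=\bar T\,(1\vee\tau/\epsilon^2)^{1/k}
\end{equation}
and $c_0\le c$ is a small universal constant. For $N\ge\bar T$ we have $L\le\log(1+N)$. So \eqref{eq:suff} holds for \emph{every} $N\ge C_1M\log(2M)$, with $C_1$ universal.

The smallest such $N$ gives Theorem~\ref{thm:rsc} and part (i) of Theorems~\ref{thm:usc}, \ref{thm:ugc} and~\ref{thm:rgc}. The remaining parts keep the same $\bar T$.
\begin{itemize}
\item \emph{Theorem~\ref{thm:usc}(ii).} Increase $N$ by a factor $\sqrt\kappa$.
\item \emph{Theorem~\ref{thm:ugc}(ii).} Here $L\le\bar T$, so \eqref{eq:suff} holds once
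\[
N\ge M\sqrt{\bar T/c_0}\simeq(w/\epsilon)^3\vee(\sqrt\tau\,w^3/\epsilon^4).
\]
Since $(w/\epsilon)^3\le(w/\epsilon)^4$, the stated $N$ suffices, with no logarithmic factor.
\item \emph{Theorem~\ref{thm:rgc}(ii).} The conditions $\epsilon\le w$ and $\epsilon\le\tau^{3/4}w^{-1/2}$ imply $\epsilon^2\le\tau$. Therefore
\[
M\simeq\frac{\tau^{1/3}w^2}{\epsilon^{8/3}}=\frac{\tau^{1/4}w^{5/2}}{\epsilon^3}\Big(\frac{\epsilon\,\tau^{1/4}}{w^{3/2}}\Big)^{1/3}\lesssim\frac{\tau^{1/4}w^{5/2}}{\epsilon^3},
\]
and the stated $N$ suffices.
\end{itemize}
In each case $h=\bar T/(\gamma N)$ has the stated order.\qed

\section{The Additional Condition in Theorem~\ref{thm:rgc}(ii)}\label{app:example}

This appendix justifies Remark~\ref{rem:extra} and is not used elsewhere. It rests on an observation of \citet{CCLZ}: all coordinates share the same midpoints, so their conditional variances fluctuate together.

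Let $V(x)=\|x\|^2/2$, $\Hb=\Ib$, $\beta=1$, $\alpha=0$ and $\gamma=\sqrt{32}$. Let $\mu$ be $\pi$ translated by one unit in the first position coordinate. Then $w=1$ and $\tau=d$, so $\epsilon=1$ meets every condition of Theorem~\ref{thm:rgc}(ii) except the last. We show that $\KL(\mu_N\|\pi)\to\infty$ as $d\to\infty$ for any $h=\tilde\Theta(d^{-1/4})$ and $N=\tilde\Theta(d^{1/4})$.

Condition on the midpoints. After $n$ steps, the pairs $(x_i,p_i)$ with $i\ge2$ are independent centered Gaussians with a common $2\times2$ covariance $\Sigma_n$, and $\Sigma_0=\Ib$. On one such pair $z=(x,p)$, exact ULD over time $h$ acts as $z\mapsto\Mb z+\zeta$ and preserves $\mathcal N(0,\Ib)$. Here $\|\Mb\|\le1$, $\Mb=\Ib+O(h)$ and $\|\zeta\|_{L^2}=O(h^{1/2})$.

At time $s\le h$, the exact position and the predictor both equal $x+sp+O(h^2)z$ plus a centered Gaussian of size $O(h^{3/2})$. Inserting this into $\mathsf X$ and $\mathsf P$ shows that step $n$ acts as $z\mapsto\Mb_nz+\zeta+\zeta'$, where
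\[
\Mb_n=\Mb+h^2(\tfrac12-v_n)e_2e_2^\top+O(h^3),\qquad \|\zeta'\|_{L^2}=O(h^{5/2}).
\]
The noises are independent of $z$, the bounds are uniform in the midpoints, and the final ULMC step corresponds to $u_n=v_n=0$. Consequently
\[
\Sigma_{n+1}-\Ib=\Mb_n(\Sigma_n-\Ib)\Mb_n^\top+h^2(1-2v_n)e_2e_2^\top+O(h^3).
\]
Since $Nh^2=\tilde O(h)$, a product of $j\le N$ of the matrices $\Mb_n$ differs from $\Mb^j$ by $\tilde O(h)$. Unrolling the recursion gives
\[
(\Sigma_N)_{22}-1=h^2\sum_{n=0}^{N-2}(1-2v_n)\big[(\Mb^{N-1-n})_{22}\big]^2+\tilde O(h^2).
\]

Now let the midpoints be random. The summands are independent and bounded by $1$. We have $\operatorname{Var}(v_n)\to1/12$, and $(\Mb^j)_{22}\ge1/2$ whenever $jh$ is below a small constant. So the sum has variance $\tilde\Theta(1/h)$. By the central limit theorem, its absolute value exceeds $2h^{-1/4}$ with probability tending to one, whatever its mean. On that event, for large $d$,
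\[
|(\Sigma_N)_{22}-1|\ge h^{7/4}=\tilde\Theta(d^{-7/16})\gg d^{-1/2}.
\]
The statistic $(d-1)^{-1}\sum_{i\ge2}p_i^2$ equals $(\Sigma_N)_{22}\,(1+O_{\mathbb P}(d^{-1/2}))$ for the output of the algorithm, and it equals $1+O_{\mathbb P}(d^{-1/2})$ under $\pi$. Hence the total variation distance between $\mu_N$ and $\pi$ tends to $1$, and $\KL(\mu_N\|\pi)\to\infty$.\qed

\end{document}
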